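\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\nin}{\noindent}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vc}{\mathrm{vec}\,}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Asymptotic Normality of the\\
Generalized Covariance Estimator under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the Generalized Covariance (GCov) estimator
of a misspecified model is consistent for the pseudo-true value and
asymptotically normal with a sandwich variance, the main result of Manafi Neyazi
(2025). We write the objective function as a fixed smooth function of one sample
average and split its gradient into two terms. The ergodic theorem and the
martingale central limit theorem then give the result for any number of lags,
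without matrix calculus and without the Hessian of the sample objective. The
argument corrects the middle matrix of the sandwich. It also covers serially
correlated pseudo-true residuals under two further conditions, neither of which
can be dropped.
\end{abstract}

\section{Introduction}

The Generalized Covariance (GCov) estimator chooses the parameters of a dynamic
model so that nonlinear transformations of the residuals are as nearly serially
uncorrelated as possible [Gourieroux and Jasiak (2017, 2023)]. It needs no
parametric error distribution, which makes it attractive for mixed
causal-noncausal autoregressive (MAR) processes. When two separate specifications
are compared, at least one is wrong, and its estimator converges to a pseudo-true
value, as in White (1982). Proposition 1 of Manafi Neyazi (2025), hereafter MN,
states that GCov is consistent for this value and asymptotically normal around
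it.

The proof in MN, written for one lag, extends the calculation of Gourieroux and
Jasiak (2023). It combines limit theory for near-epoch dependent arrays with the
first and second matrix differentials of the objective function. Two general
routes are also available. The theorem on extremum estimators [Newey and McFadden
(1994), Theorem 3.1] assumes a normal limit for the score and a convergent sample
Hessian, and so leaves the same work to be done. The theory of misspecified GMM
[Hall and Inoue (2003); see also Hansen and Lee (2021) and Kang (2026)] tracks
separately the fluctuations of the moments, of their Jacobian, and of the
weighting matrix. For GCov one would also have to track the derivative of the
weighting matrix and the sample means.

We make two contributions. First, we replace these expansions by one identity.
Centering, weighting, and summation over lags are absorbed into a single smooth
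function $F$, whose derivatives we never need to compute. Subtracting its linear
part splits the score into an ordinary sample average and a term that behaves as
under correct specification. The proof, given in full in Appendices A.1 and A.2,
takes about a page. Second, the identity gives the influence function of the
estimator, including a term that the variance calculation in MN omits.

The ingredients are classical. Objective functions that are smooth functions of
an average are studied by Gallant and White (1988). Expanding the moments instead
of the score, to avoid second derivatives, goes back at least to Hansen (1982).
The closest argument is that of Hall and Inoue (2003), who separate the non-zero
population moments in the first-order condition and find that the sample Jacobian
contributes to the variance. Our identity applies their idea to $\nabla F$.

Two points about the statement need care. The middle matrix of the sandwich, as
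displayed in MN, tends to zero. We define it, as MN's own proof does, as the
asymptotic variance of the normalized score. In addition, the regularity
conditions of MN make the pseudo-true residuals i.i.d., as happens when the roots
of a MAR model flip. We prove the result in that case with no added hypothesis.
For serially correlated residuals we add two conditions, and we show that the
conclusion can fail if either is removed.

\textbf{Outline:} Section 2 states the result and compares its assumptions with
those of MN. Section 3 checks the assumptions for MAR models and gives the
counterexamples. Section 4 concludes, and the Appendix contains all proofs.

\section{GCov Under Misspecification}

\subsection{The Generalized Covariance (GCov) Estimator}

We fit a possibly misspecified model $g(\tilde Y_t;\beta)=v_t$ to a process
$(Y_t)_{t\in\mathbb Z}$, where $\tilde Y_t=(Y_t,\ldots,Y_{t-p})$ and $\beta$
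belongs to a compact subset $\B$ of a Euclidean space. Given a vector $a(\cdot)$
of $K$ transformations, let $z_t(\beta)=a(g(\tilde Y_t;\beta))$. Let
$\Gamma(h;\beta)$ be the covariance of $z_t(\beta)$ and $z_{t-h}(\beta)$, and let
$\hat\Gamma(h;\beta)$ be their sample covariance over
$t=1,\ldots,T$.\footnote{The other usual treatments of the end points and of the
divisor change the objective function and its gradient by $O_p(1/T)$, uniformly
in $\beta$. This adds $O_p(1/T)$ to \eqref{eq:lin} and affects neither weak
consistency nor the limit distribution.} The GCov estimator $\hat\beta_T$ is any
measurable minimizer over $\B$ of
\[
L_T(\beta)=\sum_{h=1}^H\Tr[R_a^2(h,\beta)],\qquad
R_a^2(h,\beta)=\hat\Gamma(h;\beta)\hat\Gamma(0;\beta)^{-1}
\hat\Gamma(h;\beta)'\hat\Gamma(0;\beta)^{-1}.
\]
The population objective $L_\infty$ has $\Gamma$ in place of $\hat\Gamma$.

A bar denotes an average over $t=1,\ldots,T$. Collect the raw moments in
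\[
m_t(\beta)=\big(z_{t-h}(\beta),\ \vc[z_t(\beta)z_{t-h}(\beta)']\big)_{h=0}^H,
\qquad \mu(\beta)=Em_t(\beta).
\]
For a vector $x=(x_h,\vc X_h)_{h=0}^H$ of the same shape, put $G_h=X_h-x_0x_h'$
and
\[
F(x)=\sum_{h=1}^H\Tr[G_hG_0^{-1}G_h'G_0^{-1}].
\]
Then
\begin{equation}\label{eq:F}
L_T(\beta)=F(\bar m(\beta)),\qquad L_\infty(\beta)=F(\mu(\beta)).
\end{equation}
The main proof uses two properties of $F$. It is rational, hence smooth on the
open set $\{\det G_0\neq0\}$. It is a quadratic form in $(G_1,\ldots,G_H)$, so
that
\begin{equation}\label{eq:zero}
\nabla F(x)=0\quad\text{whenever}\quad G_1=\cdots=G_H=0.
\end{equation}

\subsection{Misspecification in the Parametric Model}

\nin\textbf{Assumption 1:} The process $(Y_t)$ is strictly stationary and
ergodic. The function $z_t(\cdot)$ is continuously differentiable in the interior
of $\B$ and Lipschitz on $\B$ with a square-integrable constant, and
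$E\sup_{\B}|z_t(\beta)|^2<\infty$.

\medskip
\nin\textbf{Assumption 2:} The matrix $\Gamma(0;\beta)$ is invertible on $\B$.
The function $L_\infty$ has a unique minimizer $b$, the pseudo-true value, which
is interior to $\B$. Its Hessian $J$ at $b$ is positive definite.

\medskip
Every stationary sequence below is a fixed measurable function of the shifted
path $(Y_{t+j})_{j\in\mathbb Z}$, so these sequences are jointly stationary and
ergodic. Fix a filtration $(\F_t)$. Following Gordin (1969), we say that $(w_t)$
has a \emph{martingale approximation} if
\[
\sum_{t=1}^T(w_t-Ew_t)=\sum_{t=1}^Td_t+o_p(\sqrt T)
\]
for a stationary, square-integrable martingale difference sequence $(d_t,\F_t)$.
Stacking, linear combinations, and fixed time shifts preserve this property.

\medskip
\nin\textbf{Assumption 3:} The sequences $z_t(b)$ and $z_t(b)z_{t-h}(b)'$,
$h=1,\ldots,H$, have martingale approximations.

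\medskip
Define
\[
\lambda=\nabla F(\mu(b)),\qquad A=\nabla^2F(\mu(b)),\qquad
D=\frac{\partial\mu}{\partial\beta'}(b),\qquad q_t(\beta)=\lambda'm_t(\beta).
\]
The objective $L_\infty$ is the sum of the squared Frobenius norms of the
matrices $\Gamma(0;\beta)^{-1/2}\Gamma(h;\beta)\Gamma(0;\beta)^{-1/2}$. Thus
$L_\infty(b)=0$ means that $\Gamma(h;b)=0$ for $h=1,\ldots,H$. In that case
\eqref{eq:zero} gives $\lambda=0$ and $q_t\equiv0$, and we assume nothing more.

\medskip
\nin\textbf{Assumption 4:} If $L_\infty(b)>0$, then:

\nin (i) $z_t(b)z_t(b)'$ and $\nabla q_t(b)$ have martingale approximations;

\nin (ii) on a fixed ball around $b$, the scalar function $q_t$ is twice
continuously differentiable and $E\sup|\nabla^2q_t(\beta)|<\infty$.

\medskip
Let $Q=E\nabla^2q_t(b)$ and $e_t=m_t(b)-\mu(b)$. When $L_\infty(b)=0$, we set to
zero the block of $e_t$ that corresponds to $z_tz_t'$, which avoids any
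assumption on fourth moments.

\medskip
\nin\textbf{Proposition 1:} Under Assumptions 1 to 4, $\hat\beta_T\to b$ almost
surely, and
\begin{equation}\label{eq:main}
\sqrt T(\hat\beta_T-b)=-J^{-1}\sqrt T\,\bar s+o_p(1)
\xrightarrow{d}N(0,J^{-1}IJ^{-1}).
\end{equation}
Here
\[
s_t=\nabla q_t(b)+D'Ae_t,\qquad J=Q+D'AD,
\]
and $I$ is the variance of the common normal limit of $\sqrt T\,\bar s$ and of
the normalized score $\sqrt T\,\nabla L_T(b)$.

\nin\textbf{Proof:} See Appendix A.2.

\medskip
\nin\textbf{Corollary 1:} Let Assumptions 1 and 2 hold, and let $z_t(b)$ be
i.i.d. Then Assumptions 3 and 4 hold. The matrix $I$ is the sum over $h$ of the
asymptotic variances of $\sqrt T\,\nabla\Tr[R_a^2(h,b)]$, and
\[
J^{-1}IJ^{-1}=2J^{-1}=\Big(\sum_{h=1}^HD_h'WD_h\Big)^{-1},
\]
where $D_h=\partial\,\vc\Gamma(h;b)/\partial\beta'$ and
$W=\Gamma(0;b)^{-1}\otimes\Gamma(0;b)^{-1}$.

\nin\textbf{Proof:} See Appendix A.3.

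\medskip
This is the variance that Gourieroux and Jasiak (2023) obtain under correct
specification. The martingale structure of that case is also noted by Jasiak and
Manafi Neyazi (2026).

\medskip
\nin\textbf{Remark 1:} The hypotheses of MN's Proposition 1 imply ours.
Assumption 1 consists of conditions 1.iii and 3.i--3.iii of MN's Appendix A.1.
Assumption 2 follows from MN's Assumptions 2 and 4 and condition 2.ii, with the
invertibility of $\Gamma(0;\beta)$ implicit in the definition of the objective.
Condition 1.i makes the residuals i.i.d.\ at a parameter value $\beta_T$. That
condition is written in array notation, but the proposition concerns one
stationary process, so $L_\infty(\beta_T)=0$ and $\beta_T=b$. Corollary 1
therefore applies. We do not use near-epoch dependence, the assumptions on the
binding function, or the existence of a correctly specified competing model.

\medskip
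\nin\textbf{Remark 2:} MN displays $I$ as
$\sum_h\nabla\Tr[R_a^2(h,b)]\,\nabla\Tr[R_a^2(h,b)]'$. Under the hypotheses of
Corollary 1 this tends to zero, although the limit variance is positive definite.
The corollary shows that the formula becomes correct when each outer product is
read as an asymptotic variance. When $L_\infty(b)>0$, one must take the variance
of the whole score. It includes the term $\nabla q_t(b)$, which is absent from
the expression in MN's Appendix A.4; see Example 2(a).

\section{Causal-Noncausal Models and Counterexamples}

In the leading application, Assumption 4 reduces to a moment condition.

\medskip
\nin\textbf{Example 1:} Let $\Phi(L)\Psi(L^{-1})Y_t=\epsilon_t$ be a stationary
MAR process, where $\Phi$ and $\Psi$ have no roots on the unit circle and the
errors are i.i.d.\ with $E|\epsilon_t|^{4K}<\infty$. Fit a MAR model of any
orders, with $a(v)=(v,v^2,\ldots,v^K)'$. If Assumption 2 holds, then so do
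Assumptions 1, 3, and 4.

\nin\textbf{Proof:} See Appendix A.4.

\medskip
In general, neither part of Assumption 4 can be removed. Our counterexamples use
long memory, which also slows the convergence of misspecified likelihood
estimators [Chen and Deo (2006)].

\medskip
\nin\textbf{Example 2:} Let $U_t$ and $V_t$ be stationary symmetric Markov chains
on $\{-1,1\}$ with first autocorrelations $1/4$ and $3/4$. Let $(N_t,\eta_t)$ be
the stationary solution of
\[
N_t=\tfrac12N_{t-1}+2^{\nu_t},\qquad
\eta_t=\kappa_t\eta_{t-1}+(1-\kappa_t^2)^{1/2}\varepsilon_t,\qquad
\kappa_t=\exp(-1/N_t),
\]
where the $\varepsilon_t$ are i.i.d.\ standard normal and the $\nu_t$ are i.i.d.\
with $P(\nu_t>x)=x^{-8/7}$ for $x\ge1$. The processes $U,V,\nu,\varepsilon$ are
independent. Take $Y_t=(U_t,V_t,N_t,\eta_t)$, $K=H=1$, $\B=[-1,1]$, and
\[
z_t(\beta)=U_t+\beta V_t+\psi(\beta)\eta_tU_{t-1}.
\]
In each of the following cases, Assumptions 1 to 3 hold with $b=0$ and $D=0$.

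\smallskip
\nin (a) If $\psi=0$, Assumption 4 holds and
$\sqrt T\hat\beta_T\xrightarrow{d}N(0,285/104)$.

\nin (b) If $\psi(\beta)=\beta$, Assumption 4(ii) holds, but $\sqrt T\hat\beta_T$
is not bounded in probability.

\nin (c) If $\psi(\beta)=\frac23\beta|\beta|^{1/2}$, Assumption 4(i) holds and
$I$ and $J$ are as in (a), but $\sqrt T\hat\beta_T$ has no non-degenerate normal
limit.

\nin\textbf{Proof:} See Appendix A.5.

\medskip
In (a), the expression in MN's Appendix A.4 gives a zero variance, because it is
quadratic in the derivatives of the autocovariances. In all three cases, $Y_t$
follows a first-order model with i.i.d.\ errors. The residuals depend on two
observations and have moments of every order, and their products at $b$, namely
$U_t^2$ and $U_tU_{t-1}$, are i.i.d. Hence MN's moment, near-epoch dependence,
and central limit conditions hold, and they cannot replace Assumption 4 once the
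pseudo-true residuals are correlated.

\section{Conclusion}

The limit distribution of the misspecified GCov estimator follows from the
representation \eqref{eq:F} and a two-term split of the score. When the
pseudo-true residuals are uncorrelated, the first term vanishes and one
derivative of the residuals suffices. Otherwise that term enters both matrices of
the sandwich. We have not re-examined the Wald-type and score-type tests of MN,
whose variances should take this term into account.

\appendix
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}
\section{Appendix}

The proof of Proposition 1 rests on two classical theorems for stationary ergodic
sequences. By Birkhoff's theorem, $\bar w\to Ew_t$ almost surely if
$E|w_t|<\infty$. By the theorem of Billingsley (1961) and Ibragimov (1963) and
the Cram\'er--Wold device, $\sqrt T\,\bar d\xrightarrow{d}N(0,Ed_td_t')$ if
$(d_t)$ is a square-integrable martingale difference sequence. In particular,
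$\sqrt T(\bar w-Ew_t)$ has a centered normal limit whenever $(w_t)$ has a
martingale approximation.

\subsection{Asymptotic Properties of Sample Moments}

The following uniform law is standard [see Jennrich (1969) for the i.i.d.\ case].

\medskip
\nin\textbf{Lemma A.1:} Let $f_t$ be a stationary ergodic sequence of continuous
functions on a compact set $C$, with $E\sup_C|f_t|<\infty$. Then $Ef_t$ is
continuous and $\sup_C|\bar f-Ef_t|\to0$ almost surely.

\medskip
\nin\textbf{Proof:} Let $\omega_t(r)$ be the supremum of
$|f_t(\beta_1)-f_t(\beta_2)|$ over $|\beta_1-\beta_2|\le r$. By dominated
convergence, $E\omega_t(r)\to0$ as $r\to0$, which gives continuity. Birkhoff's
theorem, applied to $\omega_t(r)$ and to $f_t$ at the points of a finite $r$-net
of $C$, gives $\limsup_T\sup_C|\bar f-Ef_t|\le2E\omega_t(r)$. Let $r\to0$ along a
sequence.\hfill$\square$

\subsection{Proof of Proposition 1}

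Write $D_T(\beta)=\partial\bar m(\beta)/\partial\beta'$,
$\lambda_T(\beta)=\nabla F(\bar m(\beta))$, and $\delta=\hat\beta_T-b$. The
symbol $o(1)$ denotes a matrix that tends to zero almost surely.

\medskip
\nin\emph{Step 1: Consistency.} Let $C$ be a small closed ball around $b$. By
Assumption 1 and the Cauchy--Schwarz inequality, $m_t$ has an integrable envelope
on $\B$, and its derivative has one on $C$. So does $\nabla^2q_t$ on $C$, by
Assumption 4(ii) or because $q_t\equiv0$. We may thus differentiate under the
expectation, and Lemma A.1 gives, uniformly and almost surely,
\begin{equation}\label{eq:ulln}
\bar m\to\mu\ \text{ on }\B,\qquad
D_T\to\partial\mu/\partial\beta'\ \text{ and }\
\nabla^2\bar q\to E\nabla^2q_t\ \text{ on }C,
\end{equation}
with continuous limits. Since $F$ is smooth near the compact set $\mu(\B)$, we
have $L_T\to L_\infty$ uniformly. Then
$L_\infty(\hat\beta_T)\le L_\infty(b)+2\sup_{\B}|L_T-L_\infty|$ shows that every
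limit point of $\hat\beta_T$ minimizes $L_\infty$. Hence $\hat\beta_T\to b$.

\medskip
\nin\emph{Step 2: First-order condition.} The chain rule gives
$\nabla L_T=D_T'\lambda_T$ and $\nabla\bar q=D_T'\lambda$. Therefore
\begin{equation}\label{eq:split}
\nabla L_T(\beta)=\nabla\bar q(\beta)+D_T(\beta)'[\lambda_T(\beta)-\lambda].
\end{equation}
Integrate the derivatives of $\nabla\bar q$ and $\lambda_T$ along the segment
from $b$ to $\hat\beta_T$. By \eqref{eq:ulln},
\[
\nabla\bar q(\hat\beta_T)=\nabla\bar q(b)+(Q+o(1))\delta,\qquad
\lambda_T(\hat\beta_T)=\lambda_T(b)+(AD+o(1))\delta.
\]
For large $T$ the minimizer is interior, so \eqref{eq:split} vanishes at
$\hat\beta_T$. Substituting,
\begin{equation}\label{eq:lin}
(Q+D'AD+o(1))\,\delta=-\nabla\bar q(b)-(D+o(1))'[\lambda_T(b)-\lambda].
\end{equation}
The population version of \eqref{eq:split} is
\[
\nabla L_\infty(\beta)=E\nabla q_t(\beta)
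+\Big(\frac{\partial\mu}{\partial\beta'}(\beta)\Big)'
[\nabla F(\mu(\beta))-\lambda].
\]
At $b$ the bracket is zero and has derivative $AD$, and the factor in front of it
is continuous. Hence $E\nabla q_t(b)=\nabla L_\infty(b)=0$ and $J=Q+D'AD$.

\medskip
\nin\emph{Step 3: Normality.} If $L_\infty(b)>0$, the point $\bar m(b)-\bar e$
equals $\mu(b)$. Otherwise it differs from $\mu(b)$ only in the block $X_0$, so
\eqref{eq:zero} applies to it. In both cases $\nabla F$ equals $\lambda$ at this
point. Since this point and $\bar m(b)$ both tend to $\mu(b)$, integrating
$\nabla^2F$ along the segment between them gives
\[
\lambda_T(b)-\lambda=(A+o(1))\,\bar e.
\]
By Assumptions 3 and 4(i), the mean-zero sequences $e_t$ and $s_t$ have
martingale approximations. Thus $\sqrt T\,\bar e=O_p(1)$, and $\sqrt T\,\bar s$
converges to a normal law $N(0,I)$. Equation \eqref{eq:split} at $b$ and equation
\eqref{eq:lin} now read
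\[
\sqrt T\,\nabla L_T(b)=\sqrt T\,\bar s+o_p(1),\qquad
(J+o(1))\sqrt T\,\delta=-\sqrt T\,\bar s+o_p(1).
\]
As $J$ is invertible, \eqref{eq:main} follows.\hfill$\square$

\subsection{Proof of Corollary 1}

Write $z_t=z_t(b)$. Adding a constant to $a$ changes no covariance, so we may
take $Ez_t=0$. Then $z_t$ and $\vc(z_tz_{t-h}')=z_{t-h}\otimes z_t$, $h\ge1$, are
square-integrable martingale differences for the filtration of $(z_t)$. This
gives Assumption 3. Since $L_\infty(b)=0$, Assumption 4 is void and $q_t\equiv0$.

From the definition of $F$,
\[
F(\mu(b)+x)=\sum_{h=1}^H(\vc X_h)'W(\vc X_h)+O(|x|^3).
\]
Reading off $A$, we get $J=2\sum_hD_h'WD_h$ and $s_t=\sum_hs_{t,h}$, where
$s_{t,h}=2D_h'W(z_{t-h}\otimes z_t)$. The vectors $z_{t-h}\otimes z_t$ have
variance $W^{-1}$ and are uncorrelated across $h$. Hence
$I=\sum_h\mathrm{Var}(s_{t,h})=2J$. Finally, the score expansion of Step 3,
applied to the $h$th summand of $F$, gives
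$\sqrt T\,\nabla\Tr[R_a^2(h,b)]=T^{-1/2}\sum_ts_{t,h}+o_p(1)$.\hfill$\square$

\subsection{Proof of Example 1}

We have $Y_t=\sum_{j\in\mathbb Z}c_j\epsilon_{t-j}$ with $c_j=O(\rho^{|j|})$ for
some $\rho<1$. Each coordinate of $z_t(\beta)$ is a polynomial in $\beta$ and in
finitely many observations, of degree at most $K$ in the latter. This gives
Assumptions 1 and 4(ii). For Assumptions 3 and 4(i), it suffices to find a
martingale approximation for any polynomial $w_t$ of degree at most $2K$ in
finitely many observations. We use the projections of Hannan (1973) and the
coupling of Wu (2005).

Let $\F_t=\sigma(\epsilon_j:j\le t)$ and
$P_j=E(\cdot\mid\F_j)-E(\cdot\mid\F_{j-1})$. Let $w_t^{(j)}$ be $w_t$ with
$\epsilon_j$ replaced by an independent copy. Then
$P_jw_t=E(w_t-w_t^{(j)}\mid\F_j)$, so H\"older's inequality gives
$\|P_jw_t\|_2=O(\rho^{|t-j|})$. By martingale convergence and the zero-one law,
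$w_t-Ew_t=\sum_{k\in\mathbb Z}P_{t-k}w_t$. Put
$d_t=\sum_{k\in\mathbb Z}P_tw_{t+k}$. For each $k$, the sums
$\sum_{t=1}^TP_{t-k}w_t$ and $\sum_{t=1}^TP_tw_{t+k}$ differ by at most $2|k|$
terms, each of norm $O(\rho^{|k|})$. Hence $\sum_{t=1}^T(w_t-Ew_t-d_t)$ is
bounded in $L^2$.\hfill$\square$

\subsection{Proof of Example 2}

\nin\emph{The process $\eta$.} Since $E\nu_t<\infty$, the series
$N_t=\sum_{i\ge0}2^{\nu_{t-i}-i}$ converges. Also $\sum_{i\ge0}1/N_{t-i}=\infty$
by ergodicity. Iterating the recursion shows that, given $N$, the process $\eta$
is centered Gaussian with unit variances and covariances
$\exp(-\sum_{j<k\le t}1/N_k)$ for $j<t$. The pair $(N,\eta)$ is a function of an
i.i.d.\ sequence and is independent of the mixing chain $(U,V)$, so $Y$ is
ergodic.

Let $\nu_\tau$ be the largest of $\nu_1,\ldots,\nu_{\lfloor T/2\rfloor}$, and let
$n=\lfloor\min(\nu_\tau,T/2)\rfloor$. The tail of $\nu_t$ gives
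$1/n=O_p(T^{-7/8})$. Since $N_{\tau+i}\ge2^{n-i}$, all conditional covariances
among $\eta_\tau,\ldots,\eta_{\tau+n}$ exceed $\exp(-2)$, and the others are
positive. Given $N$, the sum $T\bar\eta$ is therefore centered normal with
variance at least $n^2\exp(-2)$. Hence
\begin{equation}\label{eq:eta}
1/\bar\eta=O_p(T^{1/8}).
\end{equation}

\medskip
\nin\emph{Assumptions 1 to 3.} In each case $\psi(0)=0$ and $|\psi'|\le1$, and
Assumption 1 holds. With $\varrho=E\kappa_t\in(0,1)$,
\[
Ez_t=0,\qquad Ez_t^2=1+\beta^2+\psi^2,\qquad
Ez_tz_{t-1}=\tfrac14(1+3\beta^2+\varrho\psi^2),
\]
so that
\[
L_\infty(\beta)=\frac1{16}
\Big(1+\frac{2\beta^2-(1-\varrho)\psi^2}{1+\beta^2+\psi^2}\Big)^2.
\]
Thus $b=0$ and $D=0$, with $J=1/2$ in (a) and (c), and $J=(1+\varrho)/4$ in (b).
Use the filtration of $Y$. The signs $\xi_t=U_tU_{t-1}$ and $\zeta_t=V_tV_{t-1}$
are independent of each other and of the past, with means $1/4$ and $3/4$. The
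sequence $U_t$ is approximated by the martingale differences
$\frac43(U_t-\frac14U_{t-1})$. This gives Assumption 3. Differentiating
$F=G_1^2/G_0^2$ gives $q_t=\frac12z_tz_{t-1}-\frac18z_t^2$. In (a) and (b) this
is quadratic in $\beta$ with integrable coefficients, so Assumption 4(ii) holds.

\medskip
\nin\emph{Case (a).} Put
$s_t^0=\frac12(V_tU_{t-1}+U_tV_{t-1})-\frac14U_tV_t$ and
$d_t=s_t^0+\frac{29}{52}(U_tV_t-U_{t-1}V_{t-1})$. Then $d_tU_{t-1}V_{t-1}$ equals
$\frac34$, $-\frac{45}{52}$, or $-\frac54$ when $\xi_t+\zeta_t$ equals $2$, $0$,
or $-2$. These events have probabilities $\frac{35}{64}$, $\frac{26}{64}$, and
$\frac3{64}$. Hence $d_t$ is a martingale difference with variance $285/416$, and
it approximates $s_t^0$. In (a) and (c) we have $s_t=\nabla q_t(0)=s_t^0$ and
$z_t(0)^2=1$. So Assumption 4(i) holds, $I=285/416$, and $I/J^2=285/104$.
Proposition 1 gives (a).

\medskip
\nin\emph{Cases (b) and (c).} Uniformly in $\beta$,
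\[
\nabla q_t(\beta)=s_t^0+\psi'(\beta)w_t
+O\big(|\beta|(1+\eta_t^2+\eta_{t-1}^2)\big),\qquad
w_t=\tfrac12\eta_t+\tfrac12\eta_{t-1}\xi_t\xi_{t-1}-\tfrac14\eta_t\xi_t.
\]
The sequence $w_t-E(w_t\mid\eta)$ is square integrable and uncorrelated beyond
lag one, so $\bar w=\frac{15}{32}\bar\eta+O_p(T^{-1/2})$.

Suppose that $\hat\beta_T=O_p(T^{-1/2})$. The identity \eqref{eq:split} and the
convergence of $D_T$ do not use Assumption 4. As
$\bar m(\hat\beta_T)-\mu(0)=O_p(T^{-1/2})$, the first-order condition gives
$\nabla\bar q(\hat\beta_T)=O_p(T^{-1/2})$, and so
$\psi'(\hat\beta_T)\bar\eta=O_p(T^{-1/2})$. By \eqref{eq:eta},
$\psi'(\hat\beta_T)=O_p(T^{-3/8})$. In (b) this contradicts $\psi'=1$. In (c) it
gives $\hat\beta_T=O_p(T^{-3/4})$, so the only possible limit of
$\sqrt T\hat\beta_T$ is zero.\hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
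\setlength{\itemsep}{1pt}}

\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
\emph{Proceedings of the American Mathematical Society} 12, 788--792.

\item Chen, W. W. and R. S. Deo (2006). Estimation of mis-specified long memory
models. \emph{Journal of Econometrics} 134, 257--281.

\item Gallant, A. R. and H. White (1988). \emph{A Unified Theory of Estimation
and Inference for Nonlinear Dynamic Models}. Blackwell.

\item Gordin, M. I. (1969). The central limit theorem for stationary processes.
\emph{Soviet Mathematics Doklady} 10, 1174--1176.

\item Gourieroux, C. and J. Jasiak (2017). Noncausal vector autoregressive
process: Representation, identification and semi-parametric estimation.
\emph{Journal of Econometrics} 200, 118--134.

\item Gourieroux, C. and J. Jasiak (2023). Generalized covariance estimator.
\emph{Journal of Business \& Economic Statistics} 41, 1315--1327.

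\item Hall, A. R. and A. Inoue (2003). The large sample behaviour of the
generalized method of moments estimator in misspecified models. \emph{Journal of
Econometrics} 114, 361--394.

\item Hannan, E. J. (1973). Central limit theorems for time series regression.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 26,
157--170.

\item Hansen, B. E. and S. Lee (2021). Inference for iterated GMM under
misspecification. \emph{Econometrica} 89, 1419--1447.

\item Hansen, L. P. (1982). Large sample properties of generalized method of
moments estimators. \emph{Econometrica} 50, 1029--1054.

\item Ibragimov, I. A. (1963). A central limit theorem for a class of dependent
random variables. \emph{Theory of Probability and Its Applications} 8, 83--89.

\item Jasiak, J. and A. Manafi Neyazi (2026). Generalized covariance online
estimator and sample split inference. arXiv:2612.10038.

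\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares
estimators. \emph{Annals of Mathematical Statistics} 40, 633--643.

\item Kang, B. (2026). Efficient GMM and weighting matrix under
misspecification. arXiv:2605.04961.

\item Manafi Neyazi, A. (2025). Generalized covariance estimator under
misspecification. arXiv:2509.13492, version of September 2026.

\item Newey, W. K. and D. McFadden (1994). Large sample estimation and
hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245.
Elsevier.

\item White, H. (1982). Maximum likelihood estimation of misspecified models.
\emph{Econometrica} 50, 1--25.

\item Wu, W. B. (2005). Nonlinear system theory: Another look at dependence.
\emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.

\end{list}
\end{document}
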